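# Convergence in Geometric Mean of a Hybrid Conjugate Gradient Method on Bounded Level Sets, with Sharp Rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theorem of Choufa and Ziadi for their hybrid conjugate gradient method hNPRPDY states that $\liminf\|g_k\|=0$. It assumes a bounded level set, a Lipschitz gradient and strong Wolfe steps with $\sigma<1/2$. For the same algorithm, we remove the Lipschitz assumption and prove that the geometric mean of the first $N$ gradient norms tends to zero. When the gradient is also Lipschitz, we determine the worst-case behavior of all power means of these norms. The geometric mean is $O(1/\log N)$, and this order is attained in two variables. The mean of order $-q<0$ is $O(N^{-q/(3q+2)})$, which is optimal among bounds independent of the dimension. No mean of positive order need tend to zero, and the bounded level set cannot be dispensed with. The convergence theorem and the upper bounds also hold for the PRP+, HS+ and LS+ methods under standard Wolfe steps and sufficient descent.

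**Mathematics Subject Classification:** 90C30, 90C26, 65K05.

**Key words:** hybrid conjugate gradient method, global convergence, geometric mean, strong Wolfe, worst-case rate.

## 1 Introduction

Conjugate gradient (CG) methods store only a few vectors, which makes them a standard choice for large instances of the problem

$$\min\{f(x):x\in\mathbb R^n\}.\tag{1}$$

Throughout, $f$ is continuously differentiable and bounded below. With $g_k=\nabla f(x_k)$, the iteration reads

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k.\tag{2}$$

For fixed $0<\delta<\sigma<1$, a step $\alpha_k>0$ is a standard Wolfe step if

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\tag{3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k.\tag{4}$$

It is a strong Wolfe step if it satisfies (3) and

$$|g_{k+1}^Td_k|\le-\sigma g_k^Td_k.\tag{5}$$

We write $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $u_k=d_k/\|d_k\|$, with the Euclidean norm. We assume $g_k\ne0$ for all $k$, since otherwise the method stops at a stationary point. Table 1 lists the classical parameters used below; see [13] for their history. A plus sign, as in PRP+, denotes the positive part.

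**Table 1: Classical conjugate gradient parameters**

| Method | $\beta_k$ |
|---|---|
| Fletcher–Reeves (FR) | $\Vert g_{k+1}\Vert^2/\Vert g_k\Vert^2$ |
| Dai–Yuan (DY) | $\Vert g_{k+1}\Vert^2/(y_k^Td_k)$ |
| Polak–Ribière–Polyak (PRP) | $g_{k+1}^Ty_k/\Vert g_k\Vert^2$ |
| Hestenes–Stiefel (HS) | $g_{k+1}^Ty_k/(y_k^Td_k)$ |
| Liu–Storey (LS) | $g_{k+1}^Ty_k/(-g_k^Td_k)$ |

Powell [16] showed that PRP can fail on nonconvex functions. Gilbert and Nocedal [12] introduced Property $(*)$ and proved $\liminf\|g_k\|=0$ for PRP+ and HS+. They assumed Wolfe steps, sufficient descent, a bounded level set and a Lipschitz gradient. Dai et al. [7] later weakened the descent requirement.

Hybrid methods with the same guarantee were obtained by truncation, as in Dai and Yuan [9], and by convex combination, as in Andrei [2]. Choufa and Ziadi [6] took the second route and combined DY with Zhang's parameter [18]

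$$\beta_k^{NPRP}=\frac{\|g_{k+1}\|^2-\frac{\|g_{k+1}\|}{\|g_k\|}|g_{k+1}^Tg_k|}{\|g_k\|^2}.$$

Their main result [6, Theorem 2] is $\liminf\|g_k\|=0$ for the resulting hNPRPDY method. It assumes a bounded level set, a Lipschitz gradient and strong Wolfe steps with $\sigma<1/2$.

Stronger conclusions have been reached in two ways. The first is to change the method. Li, Ni and Zhang [14] cap $\beta_k$ so that an angle condition holds, and obtain $g_k\to0$ without a Lipschitz condition. Chan-Renous-Legoubin and Royer [5] obtain complexity bounds through a restart test. The second is to restrict the objective. Das Gupta et al. [10] give rates for PRP and FR with exact line search on smooth strongly convex functions.

Our aim is to find how much more than $\liminf\|g_k\|=0$ is true for the unchanged method on nonconvex functions. We measure this by the power means

$$M_p(N)=\Big(\frac1N\sum_{k<N}\|g_k\|^p\Big)^{1/p}\quad(p\ne0),\qquad M_0(N)=\Big(\prod_{k<N}\|g_k\|\Big)^{1/N}.$$

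They are nondecreasing in $p$, and $M_p(N)\ge\min_{k<N}\|g_k\|$. Thus $M_p(N)\to0$ implies $\liminf\|g_k\|=0$, and the statement becomes stronger as $p$ grows.

For hNPRPDY with strong Wolfe steps, $\sigma<1/2$ and a bounded level set, we prove that $M_0(N)\to0$ without any Lipschitz condition. Table 2 gives the full picture when the gradient is also Lipschitz. We know of no earlier result of this kind for unrestarted CG methods on nonconvex functions.

**Table 2: Worst case of hNPRPDY for bounded Lipschitz constant and level set diameter**

| Order | Worst case of $M_p(N)$ | Dimension of the example |
|---|---|---|
| $p=-q<0$ | $\Theta(N^{-q/(3q+2)})$ | grows with $N$ |
| $p=0$ | $\Theta(1/\log N)$ | 2 |
| $p>0$ | does not tend to $0$ | 2 |

The proofs use the estimate of Gilbert and Nocedal [12] on changes of direction, together with a product identity for the gradient norms. Multiplying one-step estimates and comparing arithmetic and geometric means is an idea from the analysis of BFGS on convex functions. It goes back to Powell [15] and Byrd and Nocedal [4]; see also [11].

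The rest of this section recalls the method and proves the two estimates that we need from it. Section 2 establishes convergence and the rates. Section 3 shows that they are sharp.

### 1.1 Convex combination method

The hNPRPDY parameter is $(1-\theta_k)\beta_k^{NPRP}+\theta_k\beta_k^{DY}$, where $\theta_k$ solves the conjugacy equation $d_{k+1}^Ty_k=0$ and is then truncated to $[0,1]$. The conjugacy equation says that $\beta_k=\beta_k^{HS}$. Hence, as noted in [6], the parameter is the projection of $\beta_k^{HS}$ onto the interval with endpoints $\beta_k^{NPRP}$ and $\beta_k^{DY}$:

$$\beta_k=\operatorname{median}\{\beta_k^{NPRP},\beta_k^{HS},\beta_k^{DY}\}.\tag{6}$$

With stopping tolerance zero, the algorithm is as follows.

**Step 1.** Choose $x_0$ and $0<\delta<\sigma<1/2$. Put $d_0=-g_0$ and $k=0$.

**Step 2.** Take any $\alpha_k>0$ satisfying (3) and (5), and put $x_{k+1}=x_k+\alpha_kd_k$. Stop if $g_{k+1}=0$.

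**Step 3.** Compute $\beta_k$ from (6) and $d_{k+1}$ from (2). Increase $k$ and go to Step 2.

### 1.2 Sufficient descent property

**Theorem 1.** *With $c=\frac{1-2\sigma}{1-\sigma}$ and $K=\frac1{1-2\sigma}$, the hNPRPDY method satisfies, for all $k$,*

$$g_k^Td_k\le-c\|g_k\|^2,\tag{7}$$

$$0\le\beta_k\le K\frac{\|g_{k+1}\|\,\|y_k\|}{\|g_k\|^2}.\tag{8}$$

We first bound the NPRP parameter.

**Lemma 1.** *We have $0\le\beta_k^{NPRP}\le\min\{\beta_k^{FR},\ \|g_{k+1}\|\|y_k\|/\|g_k\|^2\}$.*

*Proof.* Let $\varphi$ be the angle between $g_k$ and $g_{k+1}$. Then $\beta_k^{NPRP}=\beta_k^{FR}(1-|\cos\varphi|)$ and $0\le1-|\cos\varphi|\le\sin\varphi$. The number $\|g_{k+1}\|\sin\varphi$ is the distance from $g_{k+1}$ to the line spanned by $g_k$, so it is at most $\|y_k\|$. □

*Proof of Theorem 1.* We use an induction of the kind introduced by Al-Baali [1]. Put $r_k=-g_k^Td_k/\|g_k\|^2$. We claim that $|r_k-1|\le\sigma/(1-\sigma)$, which gives (7).

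The claim holds for $k=0$. If it holds for $k$, then $c\le r_k\le1/(1-\sigma)$, and (5) gives

$$|g_{k+1}^Td_k|\le\sigma r_k\|g_k\|^2,\qquad y_k^Td_k\ge(1-\sigma)r_k\|g_k\|^2\ge\|g_k\|^2/K.$$

By (6) and Lemma 1, $0\le\beta_k\le\max\{\beta_k^{FR},\beta_k^{DY}\}$. Therefore

$$|r_{k+1}-1|=\frac{\beta_k|g_{k+1}^Td_k|}{\|g_{k+1}\|^2}\le\max\Big\{\sigma r_k,\frac\sigma{1-\sigma}\Big\}=\frac\sigma{1-\sigma}.$$

Finally, $\beta_k\le\max\{\beta_k^{NPRP},\beta_k^{HS}\}$. Lemma 1 and the lower bound on $y_k^Td_k$ now give (8). □

**Remark 1.** The closed formula for $\theta_k$ printed in [6, (9)] has $\|g_{k+1}\|^2y_k^Tg_{k+1}$ where its derivation gives $\|g_k\|^2y_k^Tg_{k+1}$. We follow the derivation, which agrees with [6, (10)].

The printed formula would replace $\beta_k^{HS}$ by $\beta_k^{FR}\beta_k^{HS}$ in (6). Theorem 1 would still hold with $4K$ in place of $K$. Indeed, either $\beta_k^{FR}\le4$, or $\|g_{k+1}\|\le2\|y_k\|$, in which case $\beta_k^{DY}$ satisfies (8) with $2K$. So Section 2 covers both readings.

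## 2 Global convergence

We call a run of (2) *admissible* if it satisfies (3), (4), (7) and (8) for some $c\in(0,1]$ and $K>0$. Every run of hNPRPDY is admissible. So is every run of PRP+, HS+ or LS+ that satisfies (3), (4) and (7), with $K=1/(c(1-\sigma))$.

The two hypotheses of [6] are the following. We need the second only for rates.

**Assumption 1.** *The level set $\Lambda=\{x:f(x)\le f(x_0)\}$ is bounded.*

**Assumption 2.** *The gradient is Lipschitz with constant $L$ on an open convex set containing $\Lambda$.*

Under Assumption 1, the iterates lie in the compact set $\Lambda$. We put

$$D=\operatorname{diam}\Lambda,\quad\Delta=f(x_0)-\min f,\quad\Gamma=\max_\Lambda\|\nabla f\|,\quad A=K+\frac1{c(1-\sigma)}.$$

We also put $w_k=c\|g_k\|/\|d_k\|$. Then $w_0=c$, and $0<w_k\le1$ by (7).

The first lemma bounds the length of the path. Its first inequality is due to Gilbert and Nocedal [12].

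**Lemma 2.** *If $\beta_{k-1}\ge0$ and $d_{k-1},d_k\neq0$, then*

$$\|u_k-u_{k-1}\|\le2\|g_k\|/\|d_k\|.\tag{9}$$

*Under Assumption 1, every admissible run satisfies*

$$\sum_{k<N}\|s_k\|\le\frac{2D}c\,W,\qquad\text{where }W=\sum_{k<N}w_k.\tag{10}$$

*Proof.* We have $u_k=-g_k/\|d_k\|+tu_{k-1}$ with $t\ge0$. Taking norms gives $|t-1|\le\|g_k\|/\|d_k\|$, and (9) follows. Since $\|s_k\|=u_k^T(x_{k+1}-x_k)$, summation by parts yields

$$\sum_{k<N}\|s_k\|=u_{N-1}^T(x_N-x_0)-\sum_{k=1}^{N-1}(u_k-u_{k-1})^T(x_k-x_0)\le D+\frac{2D}c\sum_{k=1}^{N-1}w_k.$$

As $w_0=c$, this proves (10). □

The next lemma replaces the gradient norms by numbers $z_k$ that have the same product and are controlled by the steps.

**Lemma 3.** *Let Assumption 1 hold, let the run be admissible, and fix $N\ge1$. Define $v_k=w_{k+1}$ for $k\le N-2$, $v_{N-1}=w_0$, and $z_k=\|g_k\|w_k/v_k$. Then $0<v_k\le1$, $\sum_{k<N}v_k=W$, and*

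$$\prod_{k<N}z_k=\prod_{k<N}\|g_k\|,\qquad z_k\le A\|y_k\|,\qquad\sum_{k<N}z_kv_k\|s_k\|\le\frac\Delta\delta.\tag{11}$$

*Proof.* The $v_k$ are a permutation of the $w_k$. This gives the assertions on $v_k$ and the product identity.

By (4) and (7),

$$\|y_k\|\|d_k\|\ge y_k^Td_k\ge c(1-\sigma)\|g_k\|^2.$$

This bounds $z_{N-1}=\|g_{N-1}\|^2/\|d_{N-1}\|$ as required. For $k\le N-2$, it combines with (2) and (8) to give

$$z_k=\frac{\|g_k\|^2\|d_{k+1}\|}{\|d_k\|\|g_{k+1}\|}\le\frac{\|g_k\|^2}{\|d_k\|}+\beta_k\frac{\|g_k\|^2}{\|g_{k+1}\|}\le A\|y_k\|.$$

Finally, $z_kv_k=c\|g_k\|^2/\|d_k\|\le-g_k^Tu_k$. So (3) gives $\delta z_kv_k\|s_k\|\le f(x_k)-f(x_{k+1})$, and we sum over $k$. □

We can now prove the main result.

**Theorem 2.** *Let $f$ be continuously differentiable and let Assumption 1 hold. Every admissible run, and in particular every run of hNPRPDY with strong Wolfe steps and $0<\delta<\sigma<1/2$, satisfies*

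$$\lim_{N\to\infty}\big(\|g_0\|\,\|g_1\|\cdots\|g_{N-1}\|\big)^{1/N}=0.$$

*Proof.* The gradient is uniformly continuous on $\Lambda$. So for each $t>0$ there is $\ell(t)>0$ such that $\|s_k\|\le\ell(t)$ implies $A\|y_k\|\le t$. Put $Z=2A\Gamma$, so that $z_k\le Z$.

Fix $\epsilon>0$. Then $z_k\le\epsilon+Z\|s_k\|/\ell(\epsilon)$ for all $k<N$. By (11), the arithmetic–geometric mean inequality and (10),

$$M_0(N)\le\frac1N\sum_{k<N}z_k\le\epsilon+C_\epsilon\frac WN,\qquad C_\epsilon=\frac{2DZ}{c\,\ell(\epsilon)}.\tag{12}$$

Choose $\rho\in(0,1)$ with $C_\epsilon\rho\le\epsilon$. Then choose $\tau\in(0,Z)$ with $Z(\tau/Z)^\rho\le\epsilon$. Neither choice depends on $N$.

If at least $\rho N$ of the numbers $z_k$ are at most $\tau$, the product identity gives $M_0(N)\le Z(\tau/Z)^\rho\le\epsilon$.

Otherwise, these indices contribute less than $\rho N$ to $W=\sum v_k$. Each remaining index has $z_k>\tau$, and hence $\|s_k\|>\ell(\tau)$. The last inequality in (11) then gives

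$$W\le\rho N+\frac\Delta{\delta\tau\ell(\tau)}.$$

By (12), $M_0(N)\le2\epsilon+C_\epsilon\Delta/(\delta\tau\ell(\tau)N)$.

Together the two cases give $\limsup M_0(N)\le2\epsilon$. Since $\epsilon$ is arbitrary, the theorem follows. □

With a Lipschitz gradient, the same two lemmas give explicit rates.

**Theorem 3.** *Let Assumptions 1 and 2 hold and let the run be admissible. Put*

$$Q=\frac{2ALD}c,\qquad T=\frac{4A\delta LD^2}{c^2\Delta}\,N.$$

*Then $T\ge8\delta N$, and*

$$M_0(N)\le\frac{5Q}{\log T}\quad\text{if }T>1,\tag{13}$$

$$M_{-q}(N)\le Q\,T^{-q/(3q+2)}\quad\text{for every }q>0.\tag{14}$$

*Proof.* A global minimizer lies in $\Lambda$ and has zero gradient, so $\Delta\le LD^2/2$. Since $A\ge1\ge c$, we get $T\ge8\delta N$.

Put $P=AL\Delta/\delta$, so that $T=Q^2N/P$. All sums below run over $k<N$. From $z_k\le AL\|s_k\|$, (10) and (11), we obtain

$$\sum z_k\le QW,\qquad\sum z_k^2v_k\le P.\tag{15}$$

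*Proof of (13).* Write $G=M_0(N)$ and $a=Q/G$, and let $\phi(t)=t-1-\log t\ge0$. The product identity says that $\sum\log(z_k/G)=0$. Hence

$$\sum\phi(z_k/G)=\frac1G\sum z_k-N\le a\sum v_k-N.$$

Let $\tau=Ge^{-1-a}$. If $z_k\le\tau$, then $\phi(z_k/G)\ge a\ge av_k$. Subtracting these terms and using (15), we get

$$N\le a\sum_{z_k>\tau}v_k\le\frac{aP}{\tau^2}=\frac P{Q^2}\,a^3e^{2+2a}.$$

Since $a\le e^{a-1}$, it follows that $T\le e^{5a}$. This is (13).

*Proof of (14).* Write $M=M_{-q}(N)$. First,

$$M\le G\le\frac1N\sum z_k\le Q\,\frac WN.\tag{16}$$

Next let $S=\sum\|g_k\|w_k=\sum z_kv_k$. The Cauchy–Schwarz inequality and (15) give $S^2\le PW$. Since $w_k\le1$, Hölder's inequality gives

$$W\le\sum(\|g_k\|w_k)^{\frac q{q+1}}\big(\|g_k\|^{-q}\big)^{\frac1{q+1}}\le S^{\frac q{q+1}}\big(NM^{-q}\big)^{\frac1{q+1}}.$$

Equivalently, $S\ge MW(W/N)^{1/q}$. Combining the two bounds on $S$ with (16), we obtain

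$$P\ge NM^2(W/N)^{1+2/q}\ge NQ^2(M/Q)^{3+2/q},$$

which is (14). □

**Remark 2.** For hNPRPDY we have $A=2/(1-2\sigma)$ and $Q=4(1-\sigma)LD/(1-2\sigma)^2$. The bounds do not depend on the dimension. Letting $q\to\infty$ in (14) also bounds the smallest gradient norm by $QT^{-1/3}$. Such a bound on the smallest norm alone would not imply that $M_0(N)\to0$.

## 3 Worst-case examples

In this section $0<\delta<\sigma<1/2$ are arbitrary, and a *run* means a run of hNPRPDY with some choice of strong Wolfe steps. Following the approach of Powell [16], we prescribe the run first and find the function afterwards.

The directions and condition (5) depend only on the gradients, so the step lengths can be chosen freely. We always prescribe function values $f_k$ with

$$f_k-f_{k+1}=h_k\|s_k\|,\qquad h_k:=-g_k^Tu_k.\tag{17}$$

Then (3) holds.

We join pieces of a run by the following *restart rule*. If $g_{k+1}=tg_k$ with $0<t\le\sigma$, then (5) holds and $\beta_k^{HS}<0=\beta_k^{NPRP}<\beta_k^{DY}$. So (6) itself gives $d_{k+1}=-g_{k+1}$.

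The function is supplied by the next lemma.

**Lemma 4.** *Let $(x_k,f_k,g_k)$ be a finite or infinite family with distinct $x_k\in\mathbb R^n$ and $\|x_k\|,|f_k|,\|g_k\|\le H$. Suppose that, for all $k$ and $l$,*

$$\|g_k-g_l\|\le H\|x_k-x_l\|,\qquad|f_l-f_k-g_k^T(x_l-x_k)|\le H\|x_k-x_l\|^2.\tag{18}$$

*Then there is a function $f$ with $20H$-Lipschitz gradient such that $f(x_k)=f_k$, $\nabla f(x_k)=g_k$, and $\Lambda$ lies in the ball of radius $H+1$ about the origin.*

*Proof.* We use the extension theorem of Wells [17], in the form [3, Theorem 3.4]. Suppose that values $F$ and vectors $G$ on a set $E\subset\mathbb R^n$ satisfy

$$F(y)\le F(x)+\tfrac12(G(x)+G(y))^T(y-x)+\tfrac M4\|x-y\|^2-\tfrac1{4M}\|G(x)-G(y)\|^2$$

for all $x,y\in E$. Then they are the values and gradients of a function on $\mathbb R^n$ with $M$-Lipschitz gradient. Averaging (18) over the two orders of a pair shows that (18) with constant $H'$ implies this condition with $M=5H'$.

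Add to our family all points with $\|x\|\ge H+1$, with value $2H$ and gradient $0$. They are at distance at least $1$ from every $x_k$, so the enlarged family satisfies (18) with $H'=4H$. The extension has the stated properties. □

### 3.1 The geometric mean and the means of positive order

**Theorem 4.** *There are absolute constants $L_0,D_0,\kappa>0$ for which the following hold. In both parts, $f:\mathbb R^2\to\mathbb R$ has an $L_0$-Lipschitz gradient and $\operatorname{diam}\Lambda\le D_0$.*

*(a) For every sufficiently large $N$ there are such an $f$ and a run with $M_0(N)\ge\kappa/\log N$.*

*(b) There are such an $f$ and an infinite run in which all but $O(\sqrt N)$ of the first $N$ gradient norms exceed $1$, and $M_p(N)\to1$ for every $p>0$.*

*Proof.* We describe a pattern of points on a square spiral, and then show that a run can follow it as closely as we wish.

*Step 1: patterns.* Let $R$ be the rotation by $\pi/2$ and let $a_j=R^je_1$. A pattern has finitely or infinitely many blocks $j=0,1,\dots$. It is specified by numbers

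$$t_j\in(1,5]\ \ (j\ge-1),\qquad0<\tau_{j,1}<\dots<\tau_{j,m_j}\le\tfrac12,\qquad0<|\gamma_{j,i}|\le2,\quad\gamma_{j,m_j}>0.$$

Block $j$ consists of a *corner* followed by $m_j$ *side points*:

$$\hat x_{j,0}=t_ja_{j+1}+t_{j-1}a_j,\quad\hat g_{j,0}=0;\qquad\hat x_{j,i}=t_ja_{j+1}-\tau_{j,i}a_j,\quad\hat g_{j,i}=\gamma_{j,i}a_{j+1}.$$

All function values of the pattern are zero. The next corner is $t_ja_{j+1}-t_{j+1}a_j$. So the steps $\hat s$ leaving the points of block $j$ have direction $-a_j$ and total length at most $10$.

Call $j\bmod4$ the class of block $j$. A side point is at distance at least $1/2$ from all corners and from all side points of other classes. Such pairs satisfy (18) with $H=8$, and pairs of corners satisfy it trivially. It will therefore suffice to check (18) for side points of the same class.

*Step 2: one block of the run.* Drop the index $j$. Given a unit vector $a$ and $\eta>0$, put

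$$g_0=\eta a,\qquad d_0=-g_0,\qquad g_i=-\gamma_iRu_{i-1}\quad(1\le i\le m),$$

with directions given by (2) and (6). Since $g_i^Td_{i-1}=0$, condition (5) holds and $g_i^Td_i=-\|g_i\|^2$. Moreover,

$$\beta_{i-1}^{DY}=\beta_{i-1}^{FR},\qquad\beta_{i-1}^{HS}=\beta_{i-1}^{FR}\big(1-g_i^Tg_{i-1}/\gamma_i^2\big).$$

The angle $\varphi_i$ between $u_{i-1}$ and $u_i$ lies in $[0,\pi/2]$ and has sine $h_i/|\gamma_i|$. Hence $\varphi_i\le2h_i/|\gamma_i|$.

We have $g_1^Tg_0=0$, and $g_i^Tg_{i-1}=\gamma_i\gamma_{i-1}\cos\varphi_{i-1}$ for $i\ge2$. Also $\beta_{i-1}\ge\min\{\beta_{i-1}^{HS},\beta_{i-1}^{DY}\}$ and $\|d_i\|\ge\beta_{i-1}\|d_{i-1}\|$. Since $h_i=\|g_i\|^2/\|d_i\|$, these facts give

$$h_1\le h_0=\eta,\qquad\min\{1,\,1-\gamma_{i-1}/\gamma_i\}\,h_i\le h_{i-1}\quad(2\le i\le m).\tag{19}$$

For block $j$, started with $\eta=\eta_j$, put $E_j=\sum_{i=0}^{m}h_i+\sum_{i=1}^m\varphi_i$. Its last gradient has direction $-Ru_{m-1}$, which is $Ra$ rotated by an angle $\psi_j$ with $|\psi_j|\le E_j$. By rotation invariance, $E_j$ and $\psi_j$ do not depend on $a$.

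*Step 3: joining the blocks.* Suppose that the pattern satisfies (18) with constant $H$. Suppose also that each point of block $j$ is at distance at least $\omega_j\in(0,1]$ from all other points of the pattern, and that

$$\eta_{j+1}\le\sigma\gamma_{j,m_j},\qquad F_j:=20\sum_{l\ge j}(l+1)E_l\le\omega_j^2/4\quad\text{for all }j.\tag{20}$$

Start block $j$ with $a$ equal to $a_j$ rotated by $-\sum_{l\ge j}\psi_l$. Then the first gradient of block $j+1$ has the direction of the last gradient of block $j$, and the restart rule joins the blocks.

Number all points consecutively and put

$$s_k=\|\hat s_k\|u_k,\qquad x_k=\hat x_k-\sum_{l\ge k}(s_l-\hat s_l),\qquad f_k=\sum_{l\ge k}h_l\|s_l\|.$$

In block $j$ we have $\|u_k+a_j\|\le2\sum_{l\ge j}E_l$. So the series converge, $x_{k+1}-x_k=s_k$, and (17) holds. For $k$ in block $j$, each of $\|x_k-\hat x_k\|$, $\|g_k-\hat g_k\|$ and $|f_k|$ is at most $F_j$.

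Take two points whose distance in the pattern is $\varrho$. By (20), their errors are at most $\min\{\varrho,\varrho^2\}/4$. Hence their actual distance lies in $[\varrho/2,3\varrho/2]$. The left sides of (18) are at most $(H+\frac12)\varrho$ and $(H+2)\varrho^2$, respectively. So Lemma 4 applies with constant $4H+8$ and produces the function.

*Step 4: proof of (a).* Let $m=\lceil\log N\rceil$. Take blocks $j=0,\dots,N-1$ with $m_j=m$ and

$$t_j=1+\frac{j+2}{N^6},\qquad\tau_{j,i}=\frac1{2m}\Big(i-\frac j{2N}\Big),\qquad\gamma_{j,i}=\frac{(-1)^{m-i}}m,\qquad\eta_j=\eta=N^{-17}.$$

Consider side points $(j,i)\ne(j',i')$ of the same class. If $i\ne i'$, their distance is at least $1/(4m)$ and their gradients have norm $1/m$. If $i=i'$, their gradients agree, their distance is at least $1/(Nm)\ge N^{-2}$, and $|t_j-t_{j'}|\le N^{-5}$. In both cases (18) holds with $H=8$. We may take $\omega_j=N^{-6}$.

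By (19), $h_i\le\eta$. Hence $E_j\le(m+1+2m^2)\eta\le4N^2\eta$ and $F_j\le80N^{-13}$. So (20) holds for large $N$.

At most $2N/m$ of the first $N$ points are corners, and the other gradients have norm $1/m$. Therefore

$$M_0(N)\ge\frac{\eta^{2/m}}m\ge\frac{e^{-34}}{\lceil\log N\rceil}.$$

*Step 5: proof of (b).* Take infinitely many blocks, with

$$m_j=j+1,\qquad t_j=1+4^{-j},\qquad\tau_{j,i}=2^{-j-2}(1+i/m_j),\qquad\gamma_{j,i}=1+\tau_{j,i}.$$

Consider two side points of the same class, in blocks $j\le j'$ and at distance $\varrho$. Their gradients differ by $|\tau_{j,i}-\tau_{j',i'}|\le\varrho$. The second expression in (18) vanishes if $j=j'$. If $j'\ge j+4$, it is at most $2\cdot4^{-j}$, while $\varrho\ge2^{-j-3}$. So (18) holds with $H=128$.

The points of the pattern are distinct and have maximum norm greater than $1$, whereas their accumulation points have maximum norm $1$. Hence suitable numbers $\omega_j$ exist.

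Within a block the $\gamma_{j,i}$ increase strictly, so (19) shows that $E_j\to0$ as $\eta_j\to0$. Choose $\eta_j\le\sigma$ so small that

$$20(j+1)E_j\le2^{-j-3}\min_{l\le j}\omega_l^2.$$

Then (20) holds. Only $O(\sqrt N)$ of the first $N$ points are corners, and their gradient norms are bounded. At the other points the gradient norms exceed $1$ and tend to $1$. This proves (b). □

### 3.2 The means of negative order and the level set

The remaining examples rest on a cycle of two steps that makes the slopes $h_i$ decay geometrically. Put

$$\lambda=\frac2{2-\sigma}\in\big(1,\tfrac43\big),\qquad B=4\sum_{i\ge1}\lambda^{1-i/2}\ge4.$$

**Lemma 5.** *Let $0<B\eta\le\gamma_1\le\gamma_2=\gamma_3\le\gamma_4=\gamma_5\le\cdots$. There are $g_i\in\mathbb R^3$ with $g_0=\eta e_1$ and $\|g_i\|=\gamma_i$ for $i\ge1$, whose hNPRPDY directions satisfy (5) and*

$$h_i\le\eta\lambda^{1-i/2},\qquad-e_1^Tu_i\ge\tfrac12.\tag{21}$$

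*If $m\ge3$ is odd, the same holds for the finite sequence $g_0,\dots,g_{m-2},\gamma_{m-1}e_4$ in $\mathbb R^4$.*

*Proof.* Take $g_1=\gamma_1e_2$. For $i\ge1$, choose $g_{i+1}$ of norm $\gamma_{i+1}$ such that

$$\begin{aligned}g_{i+1}^Tg_i&=0,&g_{i+1}^Td_i&=\sigma g_i^Td_i&&(i\text{ odd}),\\g_{i+1}^Tg_i&=-(\lambda-1)\gamma_i^2,&g_{i+1}^Td_i&=0&&(i\text{ even}).\end{aligned}$$

This is possible as long as $h_i\le\eta$. Indeed, the Gram matrix of the unit vectors $g_i/\gamma_i$ and $u_i$ then has least eigenvalue $1-h_i/\gamma_i\ge3/4$. The prescribed inner products with these two vectors form a pair of norm at most $\gamma_{i+1}/3$. So the solution in their span has norm less than $\gamma_{i+1}$, and we add a normal component. Condition (5) holds by construction.

Put $\xi_i=\beta_i\,g_i^Td_i/(g_{i+1}^Td_{i+1})$. If $i=0$ or $i$ is odd, then $\beta_i^{HS}=\beta_i^{DY}=\beta_i$. The Dai–Yuan identity [8], $g_{i+1}^Td_{i+1}=\beta_i^{DY}g_i^Td_i$, gives $\xi_i=1$. For odd $i$ it also gives $g_{i+1}^Td_{i+1}=-\gamma_{i+1}^2/(1-\sigma)$.

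For even $i\ge2$, we therefore have $y_i^Td_i=\gamma_i^2/(1-\sigma)$. Since $\gamma_{i+1}=\gamma_i$,

$$\beta_i^{HS}=(1-\sigma)\lambda=2-\lambda=\beta_i^{NPRP}.$$

So $\beta_i=(1-\sigma)\lambda$. As $g_{i+1}^Td_{i+1}=-\gamma_{i+1}^2$, we get $\xi_i=\lambda$.

In every case $-g_{i+1}^Td_{i+1}\ge\gamma_{i+1}^2$. Hence

$$\|d_{i+1}\|^2=\beta_i^2\|d_i\|^2-2g_{i+1}^Td_{i+1}-\gamma_{i+1}^2\ge\beta_i^2\|d_i\|^2,$$

and so $h_{i+1}\le h_i/\xi_i$. This keeps $h_i\le\eta$ and proves the first bound in (21). By (9),

$$\|u_i-u_{i-1}\|\le2h_i/\gamma_i\le2\lambda^{1-i/2}/B.$$

These numbers sum to at most $1/2$ and $u_0=-e_1$, which proves the second bound.

In the variant, $\gamma_{m-1}e_4$ is orthogonal to $g_{m-2}$ and $d_{m-2}$. Thus $\xi_{m-2}=1$ as before, and $g_{m-1}^Td_{m-1}=-\gamma_{m-1}^2$. The same estimates apply. □

**Theorem 5.** *Let $q>0$. There are $L_0,D_0,\kappa>0$, depending only on $q$ and $\sigma$, with the following property. For every sufficiently large $N$ there are a dimension $n$, a function $f:\mathbb R^n\to\mathbb R$ with $L_0$-Lipschitz gradient, and a run such that $\operatorname{diam}\Lambda\le D_0$ and*

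$$M_{-q}(N)\ge\kappa N^{-q/(3q+2)}.$$

*Proof.* The letter $C$ denotes constants depending only on $q$ and $\sigma$. Let $m$ be the least odd positive integer with $m^{3+2/q}>N$, and put

$$\eta=m^{-1-1/q},\qquad J=\lceil\eta^{-2}\rceil,\qquad\ell_i=\min\{1/m,\ B\eta\lambda^{\lfloor i/2\rfloor/2}\}.$$

For large $N$ we have $m\le N<Jm$, $m\eta\le\sigma$ and $\ell_0=\ell_1=B\eta$. Moreover, only $O(\log m)$ of the $\ell_i$ are less than $1/m$.

*Step 1: one block.* Use the finite sequence of Lemma 5 with $\gamma_i=\ell_i$, and take $s_i=\ell_iu_i$ for $0\le i<m$. The total length lies in $[1/2,1]$. By (21), the total decrease prescribed by (17) is at most

$$B\eta^2\sum_{i\ge0}\lambda^{1-i/4}\le C\eta^2.$$

Write the total displacement as $(-X,Z_2,Z_3,-Y)$. Then $X\in[1/4,1]$, $Y\in[0,1]$ and $|Z_2|,|Z_3|\le1$. Only the last step contributes to $Y$.

*Step 2: joining $J$ copies.* Let $b_0,\dots,b_{J+1}$ be an orthonormal basis of $V=\mathbb R^{J+2}$. Put

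$$S_{2l}=b_l,\qquad S_{2l+1}=b_l+b_{l+1},\qquad a_j=S_{j+1}-S_j.$$

The $S_j$ are the vertices of a simple path along edges of the unit cube. Consecutive edges are orthogonal, and other pairs of edges are at distance at least $1$.

For $0\le j<J$, map the gradients and steps of the block into $V^3$ by the linear isometry

$$U_j(\zeta_1,\zeta_2,\zeta_3,\zeta_4)=(\zeta_1a_j+\zeta_4a_{j+1},\ \zeta_2a_j,\ \zeta_3a_j).$$

Start this copy at the point

$$\big(-(X+Y)S_j-Ya_j,\ Z_2S_j,\ Z_3S_j\big).$$

Each copy ends where the next begins. Since $U_{j+1}e_1=U_je_4$, the first gradient of a copy is $m\eta$ times the last gradient of the preceding one. So the restart rule joins the copies. Define $f_k$ by $f_0=0$ and (17). All points, values and gradients are bounded by $C$.

*Step 3: interpolation.* The first $V$-components of the points of copy $j$ lie, in order, on edge $j$ of the path with vertices $-(X+Y)S_j$. By (21), the arc length along this path between points $k$ and $k+1$ is at least $\|s_k\|/2$. Also $\|s_k\|\le2\|s_{k-1}\|$. So the arc length from point $k$ to any other point is at least $\|s_k\|/4$.

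If $l\ne k$ lies in the same copy as $k$ or in an adjacent one, it follows that

$$\|x_k-x_l\|\ge\|s_k\|/(4\sqrt2),\qquad|f_k-f_l|\le C\eta^2.$$

For all other $l$ we have $\|x_k-x_l\|\ge1/4$ and $|f_k-f_l|\le C$. Since $\max\{\eta,\|g_k\|\}\le\|s_k\|\le1$, condition (18) holds with a constant $C$. Lemma 4 supplies $f$.

*Step 4: the mean.* The first $N$ points meet at most $2N/m$ copies. Summing a geometric series and using $\eta^{-q}=m^{q+1}$, we get

$$\frac1N\sum_{k<N}\|g_k\|^{-q}\le\frac2m\big(m\cdot m^q+C\eta^{-q}\big)\le Cm^q.$$

Since $m\le CN^{q/(3q+2)}$, the theorem follows. □

Finally, Assumption 1 cannot be removed from Theorem 2, even if one asks only for $\liminf\|g_k\|=0$.

**Theorem 6.** *There are a bounded function $f\in C^\infty(\mathbb R^3)$ with Lipschitz gradient and a run of hNPRPDY such that $\|g_k\|=1$ for all $k\ge1$.*

*Proof.* Apply Lemma 5 with $\gamma_i=1$ and $\eta=1/B$. Put $x_0=0$, $s_k=u_k$ and $f_k=\sum_{i\ge k}h_i$. By (21), the $f_k$ are bounded and the points $x_k$ are at mutual distance at least $1/2$.

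Let $\chi$ be a smooth function that equals $1$ near the origin and is supported in the open ball of radius $1/4$. Put

$$f(x)=\sum_k\chi(x-x_k)\big(f_k+g_k^T(x-x_k)\big).$$

The terms have disjoint supports, so $f$ and its Hessian are bounded. Moreover $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$, as required. □

## Conclusion

With a bounded level set and strong Wolfe steps with $\sigma<1/2$, the gradient norms of hNPRPDY tend to zero in geometric mean for every continuously differentiable objective. This weakens the hypotheses and strengthens the conclusion of the theorem of Choufa and Ziadi. No higher power mean can take the place of the geometric mean, and the level set assumption cannot be dropped.

For Lipschitz gradients, the worst-case orders are $1/\log N$ for the geometric mean and $N^{-q/(3q+2)}$ for the mean of order $-q$. The lower bounds allow any strong Wolfe steps and a function that depends on $N$. We have not determined whether the second order can be improved in a fixed dimension.

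## References

[1] Al-Baali, M., Descent property and global convergence of the Fletcher–Reeves method with inexact line search, *IMA J. Numer. Anal.* 5 (1985), 121–124.

[2] Andrei, N., Another hybrid conjugate gradient algorithm for unconstrained optimization, *Numer. Algorithms* 47 (2008), 143–156.

[3] Azagra, D., Le Gruyer, E. and Mudarra, C., Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\rm conv}$ extensions of 1-jets in Hilbert and superreflexive spaces, *J. Funct. Anal.* 274 (2018), 3003–3032; arXiv:1706.02235.

[4] Byrd, R. H. and Nocedal, J., A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.* 26 (1989), 727–739.

[5] Chan-Renous-Legoubin, R. and Royer, C. W., A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, *EURO J. Comput. Optim.* 10 (2022), 100044.

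[6] Choufa, A. and Ziadi, R., A novel hybrid conjugate gradient method based on a convex combination approach, manuscript.

[7] Dai, Y. H., Han, J. Y., Liu, G. H., Sun, D. F., Yin, H. X. and Yuan, Y., Convergence properties of nonlinear conjugate gradient methods, *SIAM J. Optim.* 10 (1999), 345–358.

[8] Dai, Y. H. and Yuan, Y., A nonlinear conjugate gradient method with a strong global convergence property, *SIAM J. Optim.* 10 (1999), 177–182.

[9] Dai, Y. H. and Yuan, Y., An efficient hybrid conjugate gradient method for unconstrained optimization, *Ann. Oper. Res.* 103 (2001), 33–47.

[10] Das Gupta, S., Freund, R. M., Sun, X. A. and Taylor, A., Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.

[11] Ding, L., Jin, Q., Yang, J. and Zhou, B., On the complexity of the BFGS method for smooth convex optimization without strong convexity, arXiv:2608.16009.

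[12] Gilbert, J. C. and Nocedal, J., Global convergence properties of conjugate gradient methods for optimization, *SIAM J. Optim.* 2 (1992), 21–42.

[13] Hager, W. W. and Zhang, H., A survey of nonlinear conjugate gradient methods, *Pac. J. Optim.* 2 (2006), 35–58.

[14] Li, B., Ni, T. and Zhang, Z., A modified nonlinear conjugate gradient algorithm for functions with non-Lipschitz gradient, arXiv:2204.07930.

[15] Powell, M. J. D., Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in *Nonlinear Programming*, SIAM-AMS Proc. 9 (1976), 53–72.

[16] Powell, M. J. D., Nonconvex minimization calculations and the conjugate gradient method, in *Numerical Analysis*, Lecture Notes in Math. 1066, Springer, 1984, 122–141.

[17] Wells, J. C., Differentiable functions on Banach spaces with Lipschitz derivatives, *J. Differential Geom.* 8 (1973), 135–152.

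[18] Zhang, L., An improved Wei-Yao-Liu nonlinear conjugate gradient method for optimization computation, *Appl. Math. Comput.* 215 (2009), 2269–2274.
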